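\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\<{\langle}
\def\>{\rangle}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\title{Inference on the Square Grid Remains Hard\\ under Random Perturbations of Constant Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum a posteriori (MAP) inference for binary models on the two-dimensional grid is NP-hard. Nevertheless, Erdogdu, Deshpande and Montanari found that a partial Sum-Of-Squares (SOS) relaxation solves such models exactly in experiments with random parameters, and asked for an explanation. A natural guess is that randomness destroys hard instances, just as arbitrarily weak random fields destroy ferromagnetic order in two dimensions. We show that weak randomness has no such effect. There is an absolute constant $\varepsilon>0$ such that MAP inference on the $n$-vertex grid, with parameters in $[-1,1]$, remains NP-hard when every coupling and every field is perturbed by independent noise of size $\varepsilon$. Moreover, for every semidefinite relaxation of size $\exp(n^c)$ there is a model whose perturbations have integrality gap $n^c$ with overwhelming probability. The proof hides a system of parity equations from the noise by recursive secret sharing. It rests on a concentration inequality that turns secrecy into small fluctuations of the optimum.
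\end{abstract}

\section{Introduction}

Binary models on the square grid are a basic test case for inference algorithms, in computer vision as well as in statistical physics. Let $G=(V,E)$ be the $\sqrt n\times\sqrt n$ grid. Given couplings and fields $\theta=(\theta^e,\theta^v)$, MAP inference is the problem
\begin{equation}\label{eq:map}
\OPT(\theta)=\max_{x\in\{\pm1\}^V}U(x;\theta),\qquad
U(x;\theta)=\sum_{(i,j)\in E}\theta^e_{ij}x_ix_j+\sum_{i\in V}\theta^v_ix_i .
\end{equation}
It can be solved in polynomial time when $\theta^v=0$, and is NP-hard in general \cite{Bar}.

Erdogdu, Deshpande and Montanari \cite{EDM} introduced the Partial Sum-Of-Squares (PSOS) relaxations of \eqref{eq:map}. On grids with random couplings and fields, their degree-4 method reached the optimum whenever this could be checked. Their tightness theorem does not cover grids with fields, and they left the explanation open. The question behind this observation is whether the hard instances of \eqref{eq:map} are merely artifacts of finely tuned parameters. Smoothed analysis \cite{ST} makes it precise: an adversary chooses $\theta$, and independent noise is then added to each entry.

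For noise of size $1/\mathrm{poly}(n)$, hardness follows from the worst case (see \cite{BV} for a general theory). For noise of small constant size on arbitrary bounded-degree graphs, it follows from the PCP theorem. Neither argument treats constant noise on the grid, and there are two obstacles.

The first is \emph{algorithmic}. For any fixed $\delta>0$, the optimum can be approximated within $\delta n$ in polynomial time \cite{BBT}. A reduction can therefore only create a gap $o(n)$, while the noise changes objective values by order $\varepsilon n$.

The second is \emph{physical}. If a bit is protected by copying it over an $L\times L$ square, its coupling to a neighboring square grows by a factor $L$. The random field that it feels also grows by a factor $L$. This is the Imry--Ma argument \cite{IM}, made rigorous by Aizenman and Wehr \cite{AW} and quantified for general, possibly inhomogeneous, interactions in \cite{DHP}. For the planar ferromagnet, any Gaussian random field even forces exponential decay of correlations \cite{DX,AHP}.

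Earlier work on robust encodings addresses different settings. The sensitivity of ground states to parameter errors is documented in \cite{AMH}. Young, Blume-Kohout and Lidar \cite{YBL} suppress such errors by stacking copies of the instance, which gives up planarity. Crosson, Bacon and Brown \cite{CBB} treat thermal noise. Balasubramanian et al.\ \cite{BDLT} exhibit a two-dimensional model with many metastable states that survive perturbations, whereas MAP inference requires control of the global optimum. To our knowledge, no hardness result for \eqref{eq:map} under constant noise was known. Our contributions are as follows.

\medskip\noindent{\bf Hardness under constant noise.}
Problem \eqref{eq:map} remains NP-hard under any independent, symmetric, sub-Gaussian noise below an absolute threshold, cf.\ Theorem~\ref{thm:np}.

\medskip\noindent{\bf Integrality gaps.}
Such noise does not make any semidefinite program (SDP) of size $\exp(n^c)$ tight, cf.\ Theorem~\ref{thm:sdp}. This needs no complexity assumption, and covers PSOS of polynomially large degree with arbitrary regions.

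\medskip\noindent{\bf Encoding by secret sharing.}
We represent each logical value by many configurations, in such a way that a few sites reveal nothing about it. The optimum then gains almost the same amount from the noise whichever value is stored. Each level of our construction multiplies lengths and couplings by order $N$, but the effective noise only by order $N^{3/4}$, cf.\ Sections~\ref{sec:code} and~\ref{sec:noise}.

\medskip
Several ingredients are borrowed. Recursive simulation comes from fault-tolerant computation \cite{Gacs,AB}, and computing on refreshed shares from cryptography \cite{BGW,ISW}. Our contour argument transforms spins and disorder together, as in Ding and Zhuang \cite{DZ}, and counts contours scale by scale, as in Fisher, Fr\"ohlich and Spencer \cite{FFS}. Lemma~\ref{lem:fluct} is a superconcentration statement in the sense of \cite{Cha}.

\section{Perturbed Grid Models}\label{sec:results}

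An \emph{$\varepsilon$-noise} is a random vector $\xi\in\mathbb R^{V\cup E}$ whose entries are independent, symmetric about $0$, and satisfy $\E\exp(\xi_i^2/\varepsilon^2)\le2$. Examples are centered Gaussian, uniform or two-point entries of standard deviation $\varepsilon/2$. A \emph{model} is a vector $\theta\in[-1,1]^{V\cup E}$. The letters $c,C$ denote positive absolute constants.

A \emph{relaxation of size $r$} is a set $\cP\subseteq\mathbb R^{V\cup E}$ that contains $((x_i),(x_ix_j))$ for every $x\in\{\pm1\}^V$, and is an affine image of an affine slice of the cone of $r\times r$ positive semidefinite matrices. We write
\[
\gap_\cP(\theta)=\sup_{p\in\cP}\<\theta,p\>-\OPT(\theta).
\]
The degree-$d$ relaxation SOS($d$) has size at most $n^d$. The SDP PSOS($d$) keeps only some of its constraints, so its gap is at least as large, even if the regions depend on the instance.

\subsection{Hardness and integrality gaps}

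The following two theorems hold for suitable absolute constants $\varepsilon,c>0$.

\begin{theorem}\label{thm:np}
For each grid, fix an $\varepsilon$-noise $\xi$ with rational values that can be sampled in polynomial time. Suppose that for every rational model $\theta$, a randomized polynomial-time algorithm with input $\theta+\xi$ returns, with probability at least $1/\mathrm{poly}(n)$, an assignment $x$ such that
\[
U(x;\theta+\xi)\ge\OPT(\theta+\xi)-n^c .
\]
Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{theorem}\label{thm:sdp}
For infinitely many $n$ the following holds. For every $\varepsilon$-noise $\xi$ and every relaxation $\cP$ of size at most $\exp(n^c)$, there is a model $\theta$ such that
\[
\prob\big(\gap_\cP(\theta+\xi)\ge n^c\big)\ge1-\exp(-n^c).
\]
\end{theorem}

Some bound on $\varepsilon$ is necessary. With bounded couplings and sufficiently strong Gaussian fields, most spins are determined by their own field. The others form components of size $O(\log n)$, and the problem is easy.

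A standard rare-region argument transfers Theorem~\ref{thm:sdp}, at a much smaller degree, to the Gaussian ensembles of \cite{EDM}. Tightness of PSOS(4) for these ensembles can therefore only be a finite-size effect.

\begin{corollary}\label{cor:iid}
Let all parameters be independent centered Gaussians, with one fixed positive variance for the couplings and another for the fields. With probability tending to one, {\rm SOS($d$)} is not tight for any $d\le(\log n)^c$.
\end{corollary}

Our constants are extremely small, and we make no claim about grids of practical size. The computational complexity of the centered ensemble in Corollary~\ref{cor:iid} remains open.

\subsection{A noise-tolerant embedding}

List the $M=2\binom m3$ equations $a_i+a_j+a_k=b$ on three distinct coordinates of $a\in\F_2^m$. Let $\viol(a)\in\{0,1\}^M$ indicate the equations that $a$ violates. An \emph{instance} of 3XOR is a weight vector $w\in[0,1]^M$ with largest entry $1$. We put $|w|=\sum_hw_h\ge1$. Both theorems follow from the next one (see Appendix~\ref{app:main}).

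\begin{theorem}\label{thm:embed}
For every $\eta\in(0,1)$ there is $\varepsilon>0$ with the following property. For every large $m$ one can construct in polynomial time a grid with $n\le m^C$ vertices, a number $\Lambda\ge m$, an affine map $Y:\{\pm1\}^V\to[0,1]^M$, a polynomial-time decoder $\hat a:\{\pm1\}^V\to\F_2^m$, and a random model $\theta^0$, such that
\[
U(x;\theta^w)=U(x;\theta^0)-\Lambda\sum_hw_h\big(Y_h(x)-\tfrac12\big)
\]
defines a model $\theta^w$ for every instance $w$. Let $\xi$ be any $\varepsilon$-noise independent of $\theta^0$, and put $\Delta(x)=[\OPT(\theta^0+\xi)-U(x;\theta^0+\xi)]/\Lambda$. With probability at least $1-e^{-m}$:
\begin{enumerate}
\item[(i)] for every $a$ there is $x^a$ with $\Delta(x^a)\le\eta$ and $Y_h(x^a)\le\viol_h(a)+\eta$ for all $h$;
\item[(ii)] for all $x$ and $w$, we have $\Delta(x)+\<w,Y(x)\>\ge\<w,\viol(\hat a(x))\>-\eta|w|$.
\end{enumerate}
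\end{theorem}

Maximizing $U(\cdot\,;\theta^w+\xi)$ amounts to minimizing $\Delta+\<w,Y\>$. Hence a MAP assignment of the noisy model decodes to a nearly optimal solution of $w$. The map $Y$ depends on a vanishing fraction of the spins, so there is no conflict with \cite{AW,DHP}, which concern spatial averages.

\section{Encoding and Decoding}\label{sec:code}

\subsection{Linear networks}

Let $\F$ be a field with $q=2^\kappa$ elements. A \emph{network} is a square array of \emph{nodes}. Each node has four \emph{links}, which are shared with its neighbors or dangle at the boundary. Each node $v$ carries a linear subspace $C_v\subseteq\F^4$.

A \emph{configuration} $z$ assigns an element of $\F$ to every link, and $z_v\in\F^4$ lists the values around $v$. Its \emph{syndrome} is $\partial z=(z_v \bmod C_v)_v$. The node $v$ is \emph{faulty} if $z_v\notin C_v$, and $|\partial z|$ is the number of faulty nodes. A \emph{solution} is a configuration without faulty nodes. Some nodes are \emph{marked}. A marked node has one distinguished link, whose value is its \emph{reading}.

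\subsection{Refinement via secret sharing}

Fix
\[
N=2^{52},\quad D=N/16,\quad B=N/32,\quad \nu=N/64,\quad \mu=36N^{3/4},\quad \ell=13N+2B .
\]
Then $2\mu\le\nu$ and $\ell\le15N$. For $S\subseteq[N]$, let $\F^S\subseteq\F^N$ be the space of vectors supported on $S$. The \emph{elementary vectors} of a matrix $R$ with $N$ columns are the standard basis vectors and the truncated rows $(R_{i1},\dots,R_{ij},0,\dots,0)$. The lemmas of this section are proved in Appendix~\ref{app:code}.

\begin{lemma}\label{lem:code}
For $q$ large enough, there are subspaces $L_0\subset L_1=L_0\oplus\F u$ of $\F^N$, a vector $\lambda\in L_0^\perp$ with $\lambda\cdot u=1$, and $2N\times N$ matrices $P,Q$ with row spaces $L_1^\perp,L_0$, such that:
\begin{enumerate}
\item[(a)] $u$ is not in the span of $L_0$ and any $N/4$ elementary vectors of $Q$.
\item[(b)] $\lambda$ is not in the span of $L_1^\perp$ and any $N/4$ elementary vectors of $P$.
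\item[(c)] Let $R\in\{P,Q\}$, let $T$ be a set of at most $N/4$ positions of $R$, and let $S$ be the set of their columns. Suppose that $x\in\F^N$ and $a\in\F^T$ satisfy
\[
R_i\cdot x+\sum_{(i',j)\in T,\ i'<i}a_{i'j}R_{ij}=0
\]
for every row $i$ not meeting $T$. Then $x\in\ker R+\F^S$.
\end{enumerate}
\end{lemma}

We fix these objects. A vector $x\in L_1$ is regarded as a sharing of the secret $\lambda\cdot x$.

The \emph{refinement} of a network replaces each node $v$ by an $\ell\times\ell$ \emph{block} of nodes, its children. A block consists of an $N\times N$ center, four arms of width $N$ and length $6N+B$ joining the center to the sides, and four corners. Corner nodes are unconstrained.

The $N$ lines that run along an arm and continue into the center are \emph{wires}, numbered from left to right or from top to bottom. At the \emph{diagonal} node of the center where the wires numbered $j$ meet, the constraint is $C_v$. At the other center nodes, opposite links must be equal.

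The lines across an arm are \emph{rows}, numbered outward. The $N$ wire values on either side of a row form a \emph{word}. At node $j$ of a row, let $x_j,x'_j$ be the inner and outer wire values, and let $p_{j-1},p_j$ be the other two values. A row with coefficient vector $c\in\F^N$ has one of three types.
\begin{itemize}
\item \textbf{Summing.} Node $j$ imposes $x'_j=x_j$ and $p_j=p_{j-1}+c_jx_j$. Node $1$ also imposes $p_0=0$.
\item \textbf{Checking.} This is a summing row in which node $N$ also imposes $p_N=0$.
\item \textbf{Mixing.} Node $j$ imposes $p_j=p_{j-1}$ and $x'_j=x_j+c_jp_j$.
\end{itemize}
From the center outward, an arm has $2N$ checking rows given by $P$, then $2N$ mixing rows given by $Q$, then $B$ summing rows, and again $2N$ checking rows given by $P$. The summing rows have coefficients $0$, except in the arm of the distinguished link of a marked node. There they have coefficients $\lambda$, and their last nodes are marked, with reading $p_N$.

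Each old link $e$ corresponds to a \emph{side word} at the outer end of an arm. For an old configuration $z$, define $\Enc z$ by putting the word $z_eu$ along the wires of each link $e$, up to the diagonal. Fill in the partial sums, and set all other links to zero. This map is linear, and
\begin{equation}\label{eq:beta}
\partial\Enc z=\beta\,\partial z,
\end{equation}
where $\beta y$ equals $u_jy_v$ at the $j$th diagonal node of the block $v$, and vanishes elsewhere.

To decode, fix an element of minimum Hamming weight in each coset of $L_1$. Subtracting it from a side word gives a nearest word $x\in L_1$, and $\Dec$ assigns $\lambda\cdot x$ to the old link. Then $\Dec\Enc z=z$, and
\begin{equation}\label{eq:equiv}
\Dec(z+z')=\Dec z+\Dec z'\qquad\text{if all side words of $z'$ lie in $L_1$.}
\end{equation}

\begin{lemma}\label{lem:dist}
If the block $v$ has fewer than $D$ faulty nodes in $z$, then $v$ is not faulty in $\Dec z$. If it has none, then its side words lie in $L_1$, and its marked nodes have the reading of $v$ in $\Dec z$.
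\end{lemma}

\subsection{The hierarchy and its secrecy}

Let $K$ be the least integer with $2^K\ge M^2$. The network of \emph{level $K$} has $M$ vertical wires, the first $m$ of which stand for the variables. They are crossed by $M$ summing rows, now of length $M$. Row $h$ adds the three variables of equation $h$, and its last node is marked and reads the sum.

Level $k-1$ is the refinement of level $k$. The $B^K$ marked nodes of level $0$ that descend from equation $h$ are its \emph{leaves}. For a configuration $z$ of level $0$, write $z^k=\Dec^kz$.

Let $\Gamma_k$ be the set of solutions $\gamma$ of level $k$ with $\Dec^{K-k}\gamma=0$. By Lemma~\ref{lem:dist} and \eqref{eq:equiv}, it is a group, and all readings of its elements vanish. Adding an element of $\Gamma_0$ to $z$ changes neither $z^K$ nor any syndrome $\partial z^k$.

A \emph{screen} for a configuration $g$ of level $k$ is a function $t\ge0$ on the nodes with the following property: whenever $t(T):=\sum_{v\in T}t(v)<1$, there is $\gamma\in\Gamma_k$ with $(g+\gamma)_v=0$ for all $v\in T$. Its \emph{weight} is $\sum_vt(v)$. The next lemma gives screens whose weight is far smaller than the area occupied by $g$.

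\begin{lemma}\label{lem:screen}
Let $g$ be a configuration of level $k$ with one nonzero link. Then $\Enc^kg$ is nonzero around at most $2\ell^{2k}$ nodes, and it has a screen of weight at most $N(7200N)^k$.
\end{lemma}

\subsection{From networks to spins}\label{sec:spins}

Replace each node $v$ of level $0$ by a square \emph{cell} of the spin grid, of constant side length. Adjacent cells share a side. Each side contains $\kappa$ equally spaced \emph{terminal} spins. They give the value of the corresponding link in a fixed $\F_2$-basis of $\F$ whose first element is $1$. We write $\zeta$ for the other spins on the sides, and $\alpha$ for the interior spins of a cell. The resulting grid has $n\le m^C$ vertices.

For a large enough side length there is a nearest-neighbor quadratic energy $G_v(t,\alpha)$, where $t\in\F^4$ lists the terminals, such that
\[
\min_\alpha G_v(t,\alpha)=\mathbf 1\{t\notin C_v\}.
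\]
This is standard. Compute the indicator by a planar circuit of AND and NOT gates, removing each crossing with three XORs. In $0/1$ variables, the gate $y=ab$ has the penalty $ab-2(a+b)y+3y$. Wires, fan-out trees and negations have pairwise penalties. Each penalty is $0$ when obeyed and at least $1$ otherwise. Add the output bit to their sum. The interaction graph is planar and can be taken of degree at most $3$, so a subdivision of it fits in the cell. Strong equality penalties along the subdivided edges preserve the minimum.

Draw $c_v\in C_v$ uniformly and independently. If the terminals of $x$ represent $z$, define $\theta^0$ by
\[
U(x;\theta^0)=\mathrm{const}-C_0^{-1}\sum_vG_v(z_v+c_v,\alpha_v).
\]
Adding $c_v$ only flips spins, so this has the form \eqref{eq:map}. Let $Y_h(x)$ be the fraction of leaves of $h$ at which the first bit of the reading differs from the right side of equation $h$. Put $\Lambda=B^K/(2DC_0)$. A large constant $C_0$ makes every $\theta^w$ a model. If $z^K$ is a solution, $\hat a(x)$ lists the first bits of its first $m$ wires. Otherwise $\hat a(x)=0$.

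Assign each term of $-C_0U(x;\xi)$ to one cell that contains its vertex or edge. Let $N_v$ be the sum of the terms assigned to $v$, and define
\[
W_v(t,\zeta)=\min_\alpha\big[G_v(t+c_v,\alpha)+N_v(t,\zeta,\alpha)\big]-\mathbf 1\{t\notin C_v\}.
\]
The random functions $W_v$ are independent. Their supremum norms satisfy $\|W_v\|\le\|N_v\|$, so
\[
\E\exp(\|W_v\|^2/\sigma^2)\le2,\qquad\sigma=C\varepsilon .
\]
The group $\cA=\prod_vC_v$ acts by $(\rho W)_v(t,\zeta)=W_v(t+\rho_v,\zeta)$. This action preserves the law of $W$, because $c_v$ is uniform and $\xi$ is symmetric. We view $\Gamma_0$ as a subgroup of $\cA$.

For any tuple $\omega\in\prod_v\F^4$, whether or not it comes from a configuration, set $\Xi(\omega)=\min_\zeta\sum_vW_v(\omega_v,\zeta)$. The \emph{energy} of a configuration is $H(z)=|\partial z|+\Xi(z)$. By construction,
\begin{equation}\label{eq:delta}
\min\{\Delta(x):x\text{ represents }z\}=2D\,\big(H(z)-\min H\big)/B^K .
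\end{equation}

\section{Controlling the Noise}\label{sec:noise}

\subsection{Secrecy implies small fluctuations}

Call a real function $\Phi(W)$ \emph{admissible} if it is $\Gamma_0$-invariant and $|\Phi(W)-\Phi(W')|\le\sum_v\|W_v-W'_v\|$. Screens for elements of $\cA$ are defined as for configurations. For a shift with $A$ nonzero components, ordinary concentration bounds the change of $\Phi$ by order $\sigma\sqrt A$. A light screen improves this bound.

\begin{lemma}\label{lem:fluct}
Let $\Phi$ be admissible and $1\le\tau\le A$. Let $g=g_1+\dots+g_p$, where each $g_i\in\cA$ has at most $A$ nonzero components and a screen of weight at most $\tau$. Then for $y\ge\max(p,1)$,
\[
\prob\big(\Phi(gW)-\Phi(W)>15\,\sigma y\,(A\tau)^{1/4}\big)\le3e^{-y}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:fluct}. Combined with Lemma~\ref{lem:screen}, it shows that changing a link of level $k$ costs $O(\sigma\mu^k)$. By contrast, a fault of level $k$ requires $D^k$ faults of level $0$.

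\subsection{Contours}

Even a minimizer of $H$ can have a positive density of faults. We therefore isolate the faults that affect the output. Fix $I\subseteq[M]$ and a configuration $z$ of level $0$. Faults of level $k$ refer to $z^k$. A node of level $k\ge1$ is \emph{dirty} if it has a faulty child.

The \emph{roots} are all nodes of level $K$, together with the marked nodes of positive level that descend from equations in $I$. The \emph{contour} $X$ is the smallest set of nodes of positive level that contains the roots and obeys three rules:
\begin{enumerate}
\item a dirty neighbor (on the same level) of a node of $X$ belongs to $X$;
\item a faulty child, of positive level, of a node of $X$ belongs to $X$;
\item the parent of a faulty node of $X$ belongs to $X$.
\end{enumerate}
Let $X_k$ be the part of $X$ on level $k$. Let $f=f_I(z)$ be the number of faulty children of $X_1$.

By Lemma~\ref{lem:dist} and rule 2, $X_k$ contains at most $f/D^k$ faulty nodes. It therefore has at most $f/D^{k-1}$ faulty children, and at most that many dirty nodes. Every node of $X$ that is not a root is dirty.

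For a solution $z^\circ$ of level $K$, put $H^*(z^\circ)=\min\{H(z):z^K=z^\circ\}$. The following estimate is proved in Appendix~\ref{app:contour}.

\begin{proposition}\label{prop:contour}
Let $0<\delta\le1/2$, and let $\varepsilon$ be small enough in terms of $\delta$. With probability at least $1-\exp(-2^K)$, for all $I$, $z$ and $z^\circ$,
\[
H(z)\ge H^*(z^\circ)+\tfrac12f_I(z)-\delta(|I|+1)B^K .
\]
\end{proposition}

\appendix

\section{Proofs of Lemmas~\ref{lem:code}--\ref{lem:screen}}\label{app:code}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Choose a uniformly random basis of $\F^N$. Let $L_0$ be the span of its first $N/2$ vectors, let $u$ be the next vector, and let $\lambda$ be the member of the dual basis paired with $u$. Draw the rows of $Q$ and $P$ independently and uniformly from $L_0$ and $L_1^\perp$.

Given $L_0$ and $Q$, the vector $u$ is uniform outside $L_0$. The spans in (a) have dimension at most $3N/4$, and their number is bounded in terms of $N$. Hence (a) fails with probability tending to $0$ as $q\to\infty$. The dual basis is also uniform, so the same holds for (b).

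For (c), let $L$ be the space from which the rows of $R$ are drawn. Fix $T$, $a$ and $x\notin L^\perp+\F^S$. Each equation requires a row to be orthogonal to a fixed vector outside $L^\perp$, which has probability $1/q$. There are at least $7N/4$ independent equations and at most $q^{5N/4}$ pairs $(x,a)$. So, except with probability $2^{2N^2}q^{-N/2}$, the equations force $x\in L^\perp+\F^S$. The case $T=\emptyset$ gives $\ker R=L^\perp$, so the rows span $L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
The second claim is immediate from the constraints. For the first, let $S$ collect the numbers of the wires that pass through faulty nodes. Then $|S|\le2D=N/8$. By Lemma~\ref{lem:code}(a), a word of $L_1$ lies in $L_0$ as soon as it lies in the span of $L_0$ and $N/4$ elementary vectors of $Q$. We use this fact three times.

Apply Lemma~\ref{lem:code}(c) to each group of checking rows, with $T$ its faulty nodes and $a$ the jumps of the wire values there. For each arm $e$ we obtain $x^e,y^e\in L_1$ that agree outside $S$ with the innermost word and with the side word, respectively.

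For $j\notin S$ we have $(x^e_j)_e\in C_v$. If $\phi\in C_v^\perp$, the word $\sum_e\phi_ex^e\in L_1$ is therefore supported on $S$, and so it lies in $L_0$. Hence $(\lambda\cdot x^e)_e\in C_v$.

Along a mixing row, $p_j$ changes only at faulty nodes. Thus $y^e-x^e$ lies in the span of $L_0$, $\F^S$ and at most $D$ truncated rows of $Q$. It follows that $\lambda\cdot y^e=\lambda\cdot x^e$.

Finally, the nearest word chosen by $\Dec$ differs from $y^e$ in at most $2|S|\le N/4$ places. So it has the same secret.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
The bound on the support is clear. Call a node \emph{exposed} in a configuration $g$ if it is faulty, or is marked with a nonzero reading. Each exposed node of $g$ has at most $2N$ exposed children in $\Enc g$, and the other nodes have none. We claim that if $t$ is a screen for $g$, then
\[
t'(v')=t(v)/B+\mathbf 1\{v\text{ is exposed}\},\qquad v'\text{ a child of }v,
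\]
is a screen for $\Enc g$.

The claim implies the lemma. Start with weight $1$ on each endpoint of the nonzero link. Since $\ell^2/B\le7200N$, the weight after $k$ steps is at most
\[
(7200N)^k\Big[2+\sum_{j\ge0}\frac{2\ell^2(2N)^j}{(7200N)^{j+1}}\Big]\le N(7200N)^k .
\]

To prove the claim, let $g$ have level $i$ and let $t'(T)<1$. Call the nodes of $T$ \emph{probes}. Exposed blocks contain no probes. Call a block \emph{heavy} if it contains more than $B$ probes. The heavy blocks have total $t$-weight less than $1$, so some $\tilde g=g+\gamma$ with $\gamma\in\Gamma_i$ vanishes around all of them. It has the same syndrome and readings as $g$. We construct a configuration $z$ of level $i-1$ that vanishes around every probe and satisfies
\begin{equation}\label{eq:target}
\partial z=\partial\Enc g,\qquad\Dec z=\tilde g .
\end{equation}
Then $z-\Enc g$ is a solution that decodes to $\gamma$. It belongs to $\Gamma_{i-1}$, as required.

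Set $z=0$ on heavy blocks and on links that meet only corner nodes. In each remaining block, replace every corner probe by its neighbors in the arms, of which there are at most two. For each resulting probe, list the basis vectors of the wires through it. For a probe at position $j$ of a checking row, also list that row truncated at $j$. This gives at most $4B=N/8$ elementary vectors of $P$ per block.

By Lemma~\ref{lem:code}(b), there is a sharing $u^v$ of $1$ orthogonal to the list of the block $v$. Take $u^v=u$ if $v$ has no probes. Likewise, for each old link $e$ with no heavy endpoint, there is a sharing $u^e$ of $1$ orthogonal to the lists of its endpoints. If $\tilde g_e=0$, set the arm of $e$ and its wires to zero. Otherwise put the word $\tilde g_eu^v$ between the diagonal and the mixing rows, put $\tilde g_eu^e$ beyond the mixing rows, and fill in the partial sums. Then $z$ vanishes around the probes in the center and in the checking rows. The same holds in the summing rows, because a nonzero arm with coefficients $\lambda$ lies in an exposed block.

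It remains to fill the mixing rows. Let $T'$ be their probes and $S$ the wires of these probes. The word $y=\tilde g_e(u^e-u^v)$ lies in $L_0$ and vanishes on $S$. We seek a value $p^{(r)}$ for each row $r$, equal to zero on rows meeting $T'$, such that
\[
\sum_rp^{(r)}Q_r=y,\qquad\sum_{r>r'}p^{(r)}Q_{rj}=0\quad\text{for }(r',j)\in T'.
\]
Suppose that a linear combination of these equations, with multipliers $(x,a)$, has zero left side. Then $(x,a)$ satisfies the hypothesis of Lemma~\ref{lem:code}(c). Hence $x\in L_0^\perp+\F^S$, and the right side $x\cdot y$ is zero too. The system is therefore solvable. At a probe $(r',j)$, the row value and the outer wire value are zero, and hence so is the inner wire value.

All constraints off the diagonals now hold. The $j$th diagonal node of a block $v$ that is not heavy has syndrome $u^v_j(\partial g)_v$, and $u^v=u$ whenever $v$ is faulty. Heavy blocks are not faulty in $g$. This proves \eqref{eq:target}.
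\end{proof}

\section{Proof of Lemma~\ref{lem:fluct}}\label{app:fluct}

Every element of $\cA$ is its own inverse. We first treat a shift $\rho$ with at most $S$ nonzero components. For $0<y'\le S$, we claim that
\begin{equation}\label{eq:sparse}
\prob\big(\Phi(\rho W)-\Phi(W)>4\sigma\sqrt{Sy'}\big)\le2e^{-y'}.
\end{equation}
By Markov's inequality, $\sum_{v:\rho_v\ne0}\|W_v\|^2\le2\sigma^2S$ except with probability $2^Se^{-2S}\le e^{-y'}$. Apply each $\rho_v$ to $W_v$ according to an independent fair coin. The result $W'$ has the law of $W$. Given $W$, the difference $\Phi(\rho W')-\Phi(W')$ has mean zero, and the coin at $v$ changes it by at most $4\|W_v\|$. McDiarmid's inequality gives \eqref{eq:sparse}.

We next construct a random shift that is close to $g$ and acts positively on $\Gamma_0$-invariant functions. Let $t_i$ be the screens, and put $\vartheta=\sqrt{A/\tau}\ge1$. Define independent elements $\psi_i\in\cA$ as follows. Select each node $v$ independently with probability $1-e^{-\vartheta t_i(v)}$, and add to $g_i$ an independent uniform element of $C_v$ at every selected node. With probability $1-e^{-\vartheta}$, let $\psi_i$ be the result. Otherwise \emph{discard} it and let $\psi_i=0$.

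Let $\chi=\prod_v\chi_v$ be a character of $\cA$ that is trivial on $\Gamma_0$, and let $T=\{v:\chi_v\not\equiv1\}$. Then
\[
\E\chi(\psi_i)=e^{-\vartheta}+(1-e^{-\vartheta})\,\chi(g_i)\,e^{-\vartheta t_i(T)}\ \ge0 .
\]
The inequality is clear if $t_i(T)\ge1$. If $t_i(T)<1$, some $g_i+\gamma$ with $\gamma\in\Gamma_0$ vanishes on $T$, so $\chi(g_i)=1$. Thus $\psi=\sum_i\psi_i$ also satisfies $\E\chi(\psi)\ge0$.

Put $s=15\sigma y(A\tau)^{1/4}$ and $\Omega=\{W:\Phi(gW)-\Phi(W)>s\}$. The group $\cA$ acts unitarily on the $L^2$ space of the law of $W$. Decompose $\mathbf 1_\Omega=\sum_\chi F_\chi$ into its orthogonal components under this action. The set $\Omega$ is $\Gamma_0$-invariant, so only characters trivial on $\Gamma_0$ occur. With $\psi$ independent of $W$, we get
\begin{equation}\label{eq:psd}
\prob(W\in\Omega,\ \psi W\in\Omega)=\sum_\chi\E\chi(\psi)\,\|F_\chi\|_2^2\ge\|F_1\|_2^2\ge\prob(\Omega)^2 .
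\end{equation}
Let $\rho=\psi+g$. On the event in \eqref{eq:psd}, adding the two defining inequalities yields
\begin{equation}\label{eq:two}
\big[\Phi(\rho\psi W)-\Phi(\psi W)\big]+\big[\Phi(\rho W)-\Phi(W)\big]>2s .
\end{equation}
Given $\psi$, the two brackets have the same law.

The shift $\rho$ has at most $An_1+n_2$ nonzero components, where $n_1$ counts the discards and $n_2$ the selections. We have $\E e^{\vartheta n_1}\le2^y$ and $\E e^{n_2}\le e^{2\vartheta\tau y}$. Hence $n_1\le3y/\vartheta$ and $n_2\le4\vartheta\tau y$, except with probability $2e^{-2y}$. In that case $\rho$ has at most $S=7y\sqrt{A\tau}$ nonzero components. Since $4\sigma\sqrt{2Sy}\le s$, we can apply \eqref{eq:sparse} with $y'=2y$ to each bracket in \eqref{eq:two}. We conclude that $\prob(\Omega)^2\le6e^{-2y}$. \qed

\section{Proof of Proposition~\ref{prop:contour}}\label{app:contour}

Fix $I$ and $z^\circ$ for now, and put $b=b(z)=f+(|I|+1)B^K$. Recall that $\F$ has characteristic two.

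\medskip\noindent{\bf Step 1: repairing the contour.}
We construct a configuration $g^k$ of each level $k$. Put $g^K=z^K+z^\circ$. For $k<K$, consider $d=z^k+\Enc z^{k+1}$. By \eqref{eq:equiv}, $\Dec d=0$. Let $g^k$ agree with $d$ on every link that meets a block of $X_{k+1}$.

By rule 1, a block outside $X_{k+1}$ that is adjacent to it has no faults. The side word of $d$ on their common side therefore lies in $L_1$. It decodes to zero, so it lies in $L_0$. Continue this word into the arm of the outside block, filling in partial sums, and cancel it in the mixing rows. Set all remaining links of $g^k$ to zero. By \eqref{eq:beta},
\[
\partial g^k=\partial z^k+\beta\,\partial z^{k+1}\ \text{ on the children of $X_{k+1}$},\qquad\partial g^k=0\ \text{ elsewhere}.
\]
Each side word of $z^k+g^k$ is that of $z^k$ or that of $\Enc z^{k+1}$. Hence $\Dec(z^k+g^k)=z^{k+1}$.

Let $G^k=\sum_{i\ge k}\Enc^{i-k}g^i$. Downward induction and \eqref{eq:equiv} give $\Dec^{K-k}(z^k+G^k)=z^\circ$. Next, $\partial G^K=\partial z^K$. Suppose that $\partial G^{k+1}$ is the restriction of $\partial z^{k+1}$ to $X_{k+1}$. Then $\partial G^k=\partial g^k+\beta\,\partial G^{k+1}$ is the restriction of $\partial z^k$ to the children of $X_{k+1}$. For $k\ge1$, rules 2 and 3 show that this is its restriction to $X_k$. Therefore $z'=z+G^0$ satisfies
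\begin{equation}\label{eq:repair}
\Dec^Kz'=z^\circ,\qquad|\partial z'|=|\partial z|-f,
\end{equation}
and $\partial G^0$ is supported on the children of $X_1$.

The contour and all the syndromes depend only on the coset $z+\Gamma_0$. We perform the construction for one representative of each coset, and use the resulting $g^k$ for the whole coset. The conclusions just stated remain valid, and each $g^k(z)$ is now $\Gamma_0$-invariant. Nothing so far depends on $W$.

\medskip\noindent{\bf Step 2: counting the repairs.}
We have $M^2\le2^K=B^K/\nu^K$. Counting roots and dirty nodes gives $|X_k|\le Db/\nu^k$. Let $\bar X_k$ consist of $X_k$ and all ancestors on level $k$ of nodes of $X$. We claim that
\begin{equation}\label{eq:count}
|\bar X_k|\le18Db/\nu^k .
\end{equation}

Every node of $X$ is joined to level $K$ by a path in $X$ whose steps go to a neighbor, a child or a parent. Start from a node of level at most $k<K$, stop just before the path first reaches level $k+1$, and project it to level $k$. This shows that each node of $\bar X_k$ is joined within $\bar X_k$ to a child of $X_{k+1}$.

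Now take $v\in\bar X_{k+1}$, and consider the $3\times3$ square of blocks centered at $v$. If it contains no node of $X_{k+1}$, then such a path leads from a child of $v$ out of the square. The square then contains at least $\ell$ nodes of $\bar X_k$. Consequently,
\[
|\bar X_{k+1}|\le9|X_{k+1}|+9|\bar X_k|/\ell .
\]
Since $\bar X_1=X_1$ and $9\nu/\ell\le1/2$, induction proves \eqref{eq:count}.

Put $J_k(z)=\lceil b(z)/\nu^k\rceil\ge2^K$, and consider all $z$ with $J_k(z)=J$. The set $\bar X_K$ is fixed, and $\bar X_i$ consists of children of $\bar X_{i+1}$. By \eqref{eq:count}, $|\bar X_i|\le18DJ\nu^{k-i}$ for $i>k$. Choosing these sets from the top down leaves at most $e^{CJ}$ possibilities for $\bar X_{k+1}$. The configuration $g^k$ is supported on its blocks and their neighbors. Thus $g^k$ has at most $CJ$ nonzero links and takes at most $e^{CJ}$ values. This also holds for $k=K$, because $M^2\le J$.

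\medskip\noindent{\bf Step 3: paying for one level at a time.}
Fix linear projections $\pi_v:\F^4\to C_v$. They define a linear map $\pi$ from configurations to $\cA$ that fixes $\Gamma_0$. A screen for a configuration is then a screen for its image. Define tuples
\[
\omega^0(z)=z+G^0+\pi G^0,\qquad\omega^{k+1}(z)=\omega^k(z)+\pi\Enc^kg^k .
\]
Then $\omega^{K+1}(z)=z'$, and $\omega^0(z)$ differs from $z$ only at children of $X_1$. Moreover, $\omega^k(z+\gamma)=\omega^k(z)+\gamma$ for $\gamma\in\Gamma_0$.

For a large constant $C_1$, set
\[
s_k(z)=15C_1\sqrt N\,\sigma\mu^kJ_k(z),\qquad
\Psi_k(z)=|\partial z|-f_I(z)+\sum_{i=k}^Ks_i(z)+\Xi(\omega^k(z)).
\]
Since $2\mu\le\nu$, we have $\sum_ks_k(z)\le CC_1\sigma b$.

For each $k$, partition the configurations into classes according to $(J_k,g^k)$. For a class with $J_k=J$, let $\Phi(W)$ be the minimum of $\Psi_k$ over the class. The class and the deterministic part of $\Psi_k$ are $\Gamma_0$-invariant, so $\Phi$ is admissible. With $g=\pi\Enc^kg^k$, the minimum of $\Psi_{k+1}$ over the same class is $\Phi(gW)-s_k$.

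Split $g^k$ into its at most $CJ$ nonzero links. By Lemma~\ref{lem:screen}, we may apply Lemma~\ref{lem:fluct} with
\[
A=N(225N^2)^k,\qquad\tau=N(7200N)^k,\qquad y=C_1J .
\]
Here $(A\tau)^{1/4}\le\sqrt N\mu^k$. Thus $\Phi(gW)-s_k\le\Phi(W)$ except with probability $3e^{-C_1J}$.

For given $k$ and $J$ there are at most $e^{CJ}$ classes, even after including the at most $(2q)^M$ choices of $(I,z^\circ)$. Sum over $k\le K$ and $J\ge2^K$. If $C_1$ is large, then outside an event of probability $\frac12\exp(-2^K)$ we have, for all $I$ and $z^\circ$,
\begin{equation}\label{eq:chain}
H^*(z^\circ)\le\min\Psi_{K+1}\le\min\Psi_K\le\dots\le\min\Psi_0 .
\end{equation}
The first inequality holds because $\Psi_{K+1}(z)=H(z')$ by \eqref{eq:repair}.

Finally, $\Xi(\omega^0(z))-\Xi(z)$ is at most twice the sum of $\|W_v\|$ over the children of $X_1$. For a given $b$, this set has at most $Cb$ nodes and takes at most $e^{Cb}$ values, by Step 2. Also $\E\exp(\|W_v\|/\sigma)\le3$. By Markov's inequality and a union bound, all these sums are at most $C_1\sigma b$, except with probability $\frac12\exp(-2^K)$. Together with \eqref{eq:chain}, this gives
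\[
H^*(z^\circ)\le\Psi_0(z)\le H(z)-f+CC_1\sigma b\qquad\text{for every }z .
\]
It suffices to choose $\varepsilon$ so that $CC_1\sigma\le\delta$. \qed

\section{Proofs of the Main Results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Take $\delta=\eta/(4D)$, and assume the event of Proposition~\ref{prop:contour}. If $x$ represents $z$, we claim that
\begin{equation}\label{eq:read}
\sum_{h\in I}\big|Y_h(x)-\viol_h(\hat a(x))\big|\le Df_I(z)/B^K .
\end{equation}
If $z^K$ is not a solution, then $f\ge D^K\ge MB^K$ and the bound is trivial. Otherwise, by Lemma~\ref{lem:dist}, a leaf with no dirty ancestor has the same reading as its ancestor of level $K$. There are at most $f/D^{k-1}$ dirty roots of level $k$, each with at most $B^k$ leaves. So at most $\sum_{k\ge1}fB^k/D^{k-1}=Df$ leaves of equations in $I$ have a different reading. This proves \eqref{eq:read}.

For nonempty $I$, the proposition and \eqref{eq:delta} give $\Delta(x)\ge Df_I(z)/B^K-\eta|I|$. With \eqref{eq:read}, this is (ii) for the indicator vector of $I$. For general $w$, integrate over $I=\{h:w_h>t\}$, $0\le t<1$.

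For (i), let $z^\circ$ be the solution with wire values $(a,0,\dots,0)$. Let $z$ attain $H^*(z^\circ)$, and let $x^a$ attain the minimum in \eqref{eq:delta}. Then $\hat a(x^a)=a$. Apply the proposition with $I=\emptyset$ to a minimizer of $H$. We get $H(z)\le\min H+\delta B^K$, so $\Delta(x^a)\le\eta$. Next apply it to $z$ with $I=\{h\}$. We get $f_{\{h\}}(z)\le4\delta B^K$, and \eqref{eq:read} yields $Y_h(x^a)\le\viol_h(a)+\eta$.
\end{proof}

From now on $\eta=1/100$ and $\mathrm{val}(w)=\min_a\<w,\viol(a)\>$. We choose $c$ so that $n^c\le m^{1/3}$. In particular, $n^c\le\eta\Lambda$ for large $m$.

\begin{proof}[Proof of Theorem~\ref{thm:np}]
By H{\aa}stad's theorem \cite{Has}, it is NP-hard to distinguish $\mathrm{val}(w)\le0.01|w|$ from $\mathrm{val}(w)\ge0.4|w|$. Sample $\theta^0$ and $\xi$, and run the algorithm on $\theta^w+\xi$. With inverse polynomial probability, it succeeds and (i), (ii) hold. Its output $x$ then satisfies, for an optimal $a$,
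\[
\<w,\viol(\hat a(x))\>-\eta|w|\le\Delta(x^a)+\<w,Y(x^a)\>+\eta\le\mathrm{val}(w)+3\eta|w| .
\]
Accept if $\hat a(x)$ violates weight at most $0.05|w|$. This never happens in the second case. Polynomially many repetitions give an RP algorithm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
We use the following case of a theorem of Kothari and Lin \cite[Theorem 2.1]{KL}, which strengthens the superpolynomial bounds of \cite{LRS}. There is $c'>0$ such that, for large $m$, every SDP relaxation of Max-3XOR on $m$ variables of size less than $\exp(c'm/\log^2m)$ assigns value greater than $0.9$ to some instance in which at most a fraction $0.55$ of the equations can be satisfied.

Let $\cP$ have size $r\le e^{\sqrt m}$. Let $\mathcal W$ be the set of instances whose weights are multiples of $\eta/M$, so that $|\mathcal W|\le\exp(m^4)$. Call an outcome $(\theta^0,\xi)$ \emph{good for $w$} if (i) and (ii) hold and $\gap_\cP(\theta^w+\xi)\le\eta\Lambda$.

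Suppose that this has probability at least $e^{-\sqrt m}$ for every $w\in\mathcal W$. By independent sampling, there is a list of at most $\lceil2m^4e^{\sqrt m}\rceil$ outcomes, all satisfying (i) and (ii), that contains a good outcome for each $w\in\mathcal W$. The functions $\Delta$ and $Y$ extend affinely to $\cP$. Let $\mathcal Q$ be the set of $y\in[0,1]^M$ such that, for each listed outcome, there is $p\in\cP$ with
\[
\Delta(p)\le\eta,\qquad Y_h(p)\le y_h+\eta\quad\text{for all }h .
\]
This set has a semidefinite description of size $\exp(O(\sqrt m))$. By (i), it contains every vector $\viol(a)$, so it is a relaxation of Max-3XOR.

Let $y\in\mathcal Q$ and $w\in\mathcal W$. Using an outcome that is good for $w$, we obtain
\[
\<w,y\>+2\eta|w|\ge\Delta(p)+\<w,Y(p)\>\ge\min_x\big[\Delta(x)+\<w,Y(x)\>\big]-\eta\ge\mathrm{val}(w)-2\eta|w| .
\]
Rounding the weights up shows that $\<w,y\>\ge\mathrm{val}(w)-6\eta|w|$ for every instance $w$. Hence $\mathcal Q$ assigns value at most $0.61$ whenever at most a fraction $0.55$ is satisfiable. This is a contradiction.

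Therefore some $w$ satisfies $\prob(\gap_\cP(\theta^w+\xi)\le\eta\Lambda)\le e^{-\sqrt m}+e^{-m}$. By averaging, the same bound holds for some fixed value of $\theta^0$. The corresponding $\theta^w$ is the required model.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
The grid sizes produced for consecutive $m$ have bounded ratio. Choose one of them, $n_0$, of order $\sqrt{\log n}$. Apply Theorem~\ref{thm:sdp} on this grid, with noise uniform on $[-\varepsilon/2,\varepsilon/2]$, to SOS($d$) for the largest even $d\le n_0^{c/2}$. We obtain a set of parameter vectors, with entries in $[-2,2]$ and volume at least $\varepsilon^{3n_0}/2$, on which the gap is at least $1$.

Consider a square of $n_0$ vertices in the large grid. With probability $e^{-O(n_0)}$, its parameters lie in this set and the edges leaving it have total absolute weight at most $1/4$. There are order $n/n_0$ squares for which these events are independent, so one of the events occurs with probability tending to one.

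Combine the optimal SOS solution in that square with an optimal assignment of its complement. The edges between the two parts change the relaxed value and the true optimum by at most $1/4$ each. The gap on the large grid is therefore at least $1/2$. The corollary follows after decreasing $c$.
\end{proof}

\end{document}
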